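\documentclass[conference,onecolumn]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Submodular weights which respect support:\\ approaching capacity with polynomial-time decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weight $\wt$ on $\F_q^n$ is matched to the additive channel in which an error $u$ has probability proportional to $\lambda^{\wt(u)}$. Suppose that the weight respects support and is submodular. We prove that, for fixed $q$ and $\varepsilon$, there are linear codes within $\varepsilon$ of the capacity of this channel which are decoded in polynomial time, given an oracle for the weight. This covers every poset, poset-block, digraph and labeled-poset-block metric. No hierarchy, stationarity, mixing or information stability is assumed. The decoder replaces the given metric by a bounded number of weighted Hamming metrics, computed one after another. We also show that submodularity cannot be dropped: for a conditional sum of two submodular weights, syndrome decoding near capacity may require oracle circuits of exponential size.
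\end{abstract}

\section{Introduction}\label{sec:intro}

A weight is useful for communication when its nearest neighbor (NN) rule is the maximum likelihood rule of a channel, and when good codes for that channel can be decoded quickly. The first requirement is easy to meet. Given a weight $\wt$ on $\F_q^n$ and $0<\lambda<1$, the \emph{$(\wt,\lambda)$-channel} adds to its input an independent error $E$ with law
\begin{equation}\label{eq:channel}
P(u)=\lambda^{\wt(u)}/W,\qquad W=\sum_{u\in\F_q^n}\lambda^{\wt(u)} .
\end{equation}
NN-decoding is maximum likelihood decoding for this channel. The Hamming weight gives the $q$-ary symmetric channel, where Forney's concatenated codes \cite{forney} meet the second requirement at every rate below capacity.

We extend Forney's result to all real weights, zero at $0$ and positive elsewhere, that satisfy two conditions.

\smallskip
\textbf{C1} \textit{Support condition:} $\supp(u)\subseteq\supp(v)$ implies $\wt(u)\le\wt(v)$. Such a weight is called an \emph{$S$-weight}. It depends only on the support, so we also regard it as a function on subsets of $[n]=\{1,\dots,n\}$.

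\textbf{C2} \textit{Submodularity:} $\wt(A\cup B)+\wt(A\cap B)\le\wt(A)+\wt(B)$ for all $A,B\subseteq[n]$.
\smallskip

Machado and Firer \cite{MF} began the systematic study of $S$-weights. Their long-term aim is an approximation theory, in which a general weight is handled through weights that are already understood. Towards it they introduced conditional sums of weights, as well as the labeled-poset-block weights, which contain the poset \cite{brualdi}, poset-block \cite{alves} and digraph \cite{etzion} weights. Every weight in these four families has the form
\begin{equation}\label{eq:coverage}
\wt(u)=\sum_{j\,:\,N_j\cap\,\supp(u)\neq\emptyset}L_j ,\qquad L_j>0,\quad N_j\subseteq[n],
\end{equation}
as shown in Table~\ref{table}, and so satisfies C1 and C2. The two conditions also hold for sums and truncations of such weights, and for the rank function of a loopless matroid.

\begin{table}[h]
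\centering
\begin{tabular}{|l|l|}
\hline
Weight & The set $N_j$\\ \hline
weighted Hamming & $\{j\}$\\ \hline
poset & the coordinates $i\succeq j$\\ \hline
digraph & the vertices from which $j$ can be reached\\ \hline
poset-block, labeled-poset-block & the union of the blocks $i\succeq j$\\ \hline
\end{tabular}
\vspace{3pt}
\caption{Some submodular $S$-weights}\label{table}
\end{table}

The \emph{capacity} of a sequence of channels, one for each length, is the supremum of the rates at which some sequence of codes has vanishing error probability. It is not determined by the error rates of the single coordinates, nor by the entropy of $E$.

\begin{example}\label{ex:blocks}
Let $q=2$ and $\lambda=1/2$. Split $[n]$ into blocks of length $\ell$, and let $\wt(u)$ be $\ell$ times the number of nonzero blocks of $u$. For large $\ell$, a block of $E$ is zero with probability about $1/2$, and is otherwise almost uniform. If $n/\ell\to\infty$, the capacity is about $1/2$. A coordinate is in error with probability about $1/4$, and the memoryless channel with this error rate has capacity only about $0.19$. If instead $\ell=n$, the entropy of $E$ is still about $n/2$ bits, but the capacity is $0$.
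\end{example}

Our decoder receives $\lambda$ and an oracle for $\wt$. Its running time counts oracle calls and operations on real numbers. Error probabilities are averaged over the codewords.

\begin{theorem}\label{thm:main}
Fix $q$ and $0<\varepsilon<1$. There are $c>0$ and a finite set $\mathcal R$ with the following property. For every large $n$ one can draw at random, in polynomial time and without knowing the weight, linear codes $\mathcal C_\rho\subseteq\F_q^n$, $\rho\in\mathcal R$, which have a randomized polynomial-time syndrome decoder.

Let $\wt$ be any submodular $S$-weight and let $0<\lambda<1$. Suppose that some code of rate $R$, linear or not, has NN-decoding error at most $\gamma$ on the $(\wt,\lambda)$-channel. Then, on average over the draw, the best of the codes $\mathcal C_\rho$ of rate at least $R-\varepsilon$ is decoded with error probability
\[
O(\gamma^{c}+n^{-c}).
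\]
All constants, including the degree of the running time, depend only on $q$ and $\varepsilon$.
\end{theorem}

Fixing a good draw for each length gives the following.

\begin{corollary}
Let $\wt_n$ be submodular $S$-weights on $\F_q^n$, for instance arbitrary labeled-poset-block weights, and let $0<\lambda_n<1$. Every rate below the capacity of the $(\wt_n,\lambda_n)$-channels is achieved by linear codes with vanishing error probability and polynomial-time encoding and decoding, given an oracle for $\wt_n$.
\end{corollary}

The decoder works in $O(1/\varepsilon)$ rounds. In each round it computes a weighted Hamming metric from the errors found so far, and applies NN-decoding in that metric to short inner codes. In this operational sense, weighted Hamming metrics approximate every submodular $S$-weight.

The theorem concerns the channel \eqref{eq:channel}, and not every channel with the same decoding order. The weight is fixed before the codes are drawn. We do not compute the best index $\rho$ from the oracle. It ranges over a set of bounded size, so the candidates can be compared on samples of the noise.

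Our second result shows that the support condition alone is not enough.

\begin{theorem}\label{thm:lower}
For every large $n$ divisible by $100$ there is an $S$-weight on $\F_2^n$, which is a conditional sum of two submodular $S$-weights, such that the following holds for $\lambda=2^{-n/2}$.
\begin{enumerate}
\item Some linear code of rate at least $0.48$ has NN-decoding error $o(1)$.
\item For every linear code of rate at least $0.42$, every syndrome decoder computed by a circuit with oracle gates for $\wt$ and at most $2^{n/1000}$ wires has error probability $1-o(1)$. Both the code and the circuit may depend on the weight.
\end{enumerate}
\end{theorem}

To our knowledge, Theorem~\ref{thm:main} is new already for poset metrics. For hierarchical posets, the canonical decomposition of \cite{felix} reduces decoding to the Hamming case. Unions of chains of fixed length lead to memoryless channels \cite{parkbarg}. For noise with memory, polarization is known for stationary mixing processes \cite{sasoglu}, and efficient capacity-approaching codes are known for hidden Markov noise \cite{GNS}. The codes of Guruswami and Smith \cite{GS} handle arbitrary additive errors, but at a rate governed by their Hamming weight. Yasunaga \cite{yasunaga} studies the possibilities and limits of correcting efficiently samplable errors.

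Two difficulties arise for a general submodular weight. The first is that the probabilities which a decoder needs appear hard to compute. For $q=2$, $\lambda=1/2$ and $L_j=1$ in \eqref{eq:coverage}, the number $W$ equals, up to a power of $2$, the number of independent sets in the bipartite incidence graph of the sets $N_j$. The recent approximation scheme of Liu and Yin \cite{liuyin} for this problem takes time $\exp(\widetilde O(n^{1/3}))$. We show that, once some randomly placed coordinates of the error are known, a far cruder estimate determines most of the conditional error probabilities.

The second difficulty is that the noise may be a mixture of very different behaviors, as in Example~\ref{ex:blocks}, while the redundancy of each round must be fixed in advance. Here C1 is decisive. Together with C2, it makes the redundancy needed in each round an increasing function of the support of the error. The rounds therefore tend to be expensive together, and little is lost by providing for the worst likely case in each.

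Several tools come from earlier work. Decoding interleaved layers successively is a known method for channels with memory \cite{licollins,soriaga}. Weakening correlations by revealing random coordinates is the pinning method of \cite{montanari,RT}. Proposition~\ref{prop:free}, the crude estimate just mentioned, is proved for completeness and we claim no priority for it. Its proof alternates expectations and maxima in the manner of \cite{hazan}, and uses scenario trees \cite{shapiro} and submodular optimization of variational bounds \cite{weller,djolonga}.

Section~\ref{sec:approx} shows that successive Hamming approximations lose almost no rate. Section~\ref{sec:compute} computes these approximations. Section~\ref{sec:codes} constructs the codes and proves Theorem~\ref{thm:main}. Section~\ref{sec:sums} treats conditional sums and proves Theorem~\ref{thm:lower}.

\section{Successive Hamming approximations}\label{sec:approx}

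In Sections~\ref{sec:approx}--\ref{sec:codes}, $\wt$ satisfies C1 and C2, and $n$ is large in terms of $q$ and $\varepsilon$. We put
\[
K=\lceil 9/\varepsilon\rceil,\qquad \alpha=\min\{\varepsilon/69,\,1/q\},\qquad g=\lceil\log_q n\rceil,\qquad b=g\lfloor n/(Kg)\rfloor ,
\]
so that $n/(2K)\le b\le n/K$. Entropies are in nats, and $h$ is the binary entropy function. We identify subsets of $[n]$ with vectors $x\in\{0,1\}^n$, and write $|x|$ for the size and $x_A$ for the restriction to $A$. The word \emph{increasing} is used in the weak sense.

\subsection{Positive correlation}

Let $X=\supp(E)$. The law of $X$ is proportional to $\exp f$, where
\begin{equation}\label{eq:f}
f(x)=|x|\ln(q-1)-\wt(x)\ln(1/\lambda).
\end{equation}
By C2, $f$ is \emph{supermodular}, which means that $-f$ is submodular. Given $X$, the nonzero entries of $E$ are independent and uniform.

\begin{lemma}\label{lem:fkg}
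Let $X$ have law proportional to $\exp f$, for any real supermodular $f$. The following statements hold, and they remain true after conditioning on the values of some coordinates.
\begin{enumerate}
\item Increasing functions of $X$ have nonnegative covariance. In particular, the probability of an intersection of increasing events is at least the product of their probabilities.
\item If $G+G'$ and $G-G'$ are increasing, then $\Var G'\le\Var G$.
\item For $j\notin A$, the probability $\Pr(X_j=1\mid X_A=x)$ is increasing in $x$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Fixing coordinates preserves supermodularity. Item 1 is the FKG inequality \cite{FKG}. Item 2, a standard consequence (compare \cite{newman}), is the inequality $\Cov(G+G',G-G')\ge0$. For item 3, take $i\in A$ and apply item 1 to $X_i$ and $X_j$ given $X_{A\setminus\{i\}}$.
\end{IEEEproof}

\subsection{Revealing the error in random order}

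Let $\sigma$ be a uniformly random ordering of $[n]$, independent of $E$, and let $A_t=\{\sigma(1),\dots,\sigma(t)\}$. Denote by $\mathcal F_t$ the information consisting of $\sigma(1),\dots,\sigma(t)$ and $E_{A_t}$. Given $\mathcal F_t$, the law of $X$ is its law conditioned on $X_{A_t}$.

\begin{definition}
For $t<n$ and $j\notin A_t$, let $p_j^t=\Pr(X_j=1\mid\mathcal F_t)$. The \emph{Hamming cost} at time $t$ is
\[
\varphi_t=\frac1{n-t}\sum_{j\notin A_t}\eta(p_j^t),\qquad\text{where}\quad \eta(p)=h(p)+p\ln(q-1).
\]
\end{definition}

Thus $\varphi_t$ is the entropy per coordinate of the memoryless noise having the same conditional error rates as $E$.

\begin{lemma}\label{lem:monotone}
We have $p_j^t\le1-1/q$. For each fixed $\sigma$, the cost $\varphi_t$ is an increasing function of $X$ with values in $[0,\ln q]$.
\end{lemma}
\begin{IEEEproof}
By C1, adding $j$ to a support multiplies its probability by at most $q-1$. This gives the first claim. The function $\eta$ increases from $0$ to $\ln q$ on $[0,1-1/q]$, so the second follows from Lemma~\ref{lem:fkg}(3).
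\end{IEEEproof}

\begin{lemma}\label{lem:pin}
Let $t\ge b$ and $D_t=|X|-(n/t)|X_{A_t}|$. Then, for every real $s$,
\[
\Ex\exp(sD_t)\le\exp(Ks^2n/4),\qquad \Ex\Var\big(|X|\,\big|\,\mathcal F_t\big)\le Kn/2 .
\]
\end{lemma}
\begin{IEEEproof}
Given $X$, the variable $|X_{A_t}|$ is a sum of $t$ zeros and ones sampled without replacement, and $D_t$ has mean zero. Hoeffding's bound \cite{hoeffding} gives $\Ex\exp(sD_t)\le\exp(s^2n^2/(8t))$, and the hypergeometric variance gives $\Ex D_t^2\le n^2/(4t)$. Now use $t\ge n/(2K)$ and the fact that $\mathcal F_t$ determines $|X|-D_t$.
\end{IEEEproof}

Write $\iota=-\ln P(E)$. The next proposition says that updating the memoryless approximation only at the times $b,2b,\dots$ costs little more than $\iota$. We need this for almost every error, and not merely in the mean. Below, $z_+=\max\{z,0\}$.

\begin{proposition}\label{prop:approx}
We have
\[
\Ex\Big(b\sum_{k=1}^{K-2}\varphi_{kb}-\iota-b\ln q\Big)_+=O(\sqrt n\,\ln n).
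\]
\end{proposition}
\begin{IEEEproof}
By the chain rule, $\iota=\sum_{t=0}^{n-1}\iota_t$, where $\exp(-\iota_t)$ is the conditional probability, given $E_{A_t}$, of the value taken by $E$ at $\sigma(t+1)$. The variable $\iota_t$ is determined by $\mathcal F_{t+1}$, and $\Ex[\iota_t\mid\mathcal F_t]=\varphi_t$. Also $\Ex\iota_t^2\le q$, because $p\ln^2p\le1$ on $[0,1]$. Martingale differences are orthogonal, so
\begin{equation}\label{eq:martingale}
\Ex\Big|\iota-\sum_{t=0}^{n-1}\varphi_t\Big|\le\sqrt{qn}.
\end{equation}

We claim that, for $b\le t\le t'\le n-b$,
\begin{equation}\label{eq:decrease}
\Ex(\varphi_{t'}-\varphi_t)_+=O(\ln n/\sqrt n).
\end{equation}
Let $J=[n]\setminus A_{t'}$, and let $\psi$ be the average of $\eta(p_j^t)$ over $j\in J$. Given $\mathcal F_t$, the set $J$ is a uniformly random subset of $[n]\setminus A_t$ of size $n-t'\ge b$. Hence $\Ex|\psi-\varphi_t|\le(\ln q)/\sqrt b$.

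Let $\mathcal G$ consist of $\mathcal F_t$ and the whole ordering $\sigma$. For $j\in J$ we have $\Ex[p_j^{t'}\mid\mathcal G]=p_j^t$. Since $\eta$ is concave, $\Ex[\varphi_{t'}\mid\mathcal G]\le\psi$. It remains to show that $\varphi_{t'}$ is close to its mean given $\mathcal G$.

On $[0,1-1/q]$, the function $\eta_*(p)=\eta(\max\{p,1/n\})$ has Lipschitz constant at most $\ln(qn)$ and differs from $\eta$ by $O(\ln n/n)$. Put
\[
G'=\frac1{|J|}\sum_{j\in J}\eta_*(p_j^{t'}),\qquad G=\frac{\ln(qn)}{|J|}\sum_{j\in J}p_j^{t'} .
\]
By Lemma~\ref{lem:fkg}(3), both $G+G'$ and $G-G'$ are increasing in $X$. Moreover, $\sum_{j\in J}p_j^{t'}$ is a conditional expectation of $|X_J|$, so its variance given $\mathcal G$ is at most that of $|X_J|$. Two applications of Lemma~\ref{lem:fkg}(2) give
\[
\Var(G'\mid\mathcal G)\le\frac{\ln^2(qn)}{b^2}\Var\big(|X_J|\,\big|\,\mathcal G\big)\le\frac{\ln^2(qn)}{b^2}\Var\big(|X|\,\big|\,\mathcal F_t\big).
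\]
By Lemma~\ref{lem:pin}, the right side has expectation $O(\ln^2n/n)$. This proves \eqref{eq:decrease}.

For $2\le k\le K-2$, apply \eqref{eq:decrease} with $t'=kb$ and $(k-1)b\le t<kb$, and add the resulting bounds. The proposition follows from \eqref{eq:martingale}, since $\varphi_b\le\ln q$ and every $\varphi_t$ is nonnegative.
\end{IEEEproof}

\subsection{Fixing the redundancy of each round}

Proposition~\ref{prop:approx} bounds a sum of random costs. A code of fixed length needs a separate bound for each cost, chosen before the error occurs.

\begin{proposition}\label{prop:profile}
Suppose that some code of rate $R$ has NN-decoding error at most $\gamma$, and put
\[
T=n(1-R)\ln q+b\ln q+2\alpha n .
\]
There are multiples $\beta_1,\dots,\beta_{K-2}\in[0,\ln q]$ of $\alpha$, depending on $\sigma$ but not on $E$, such that $b\sum_k\beta_k\le T$ and
\[
\Pr(\varphi_{kb}>\beta_k+\alpha\text{ for some }k)=O(\gamma^{1/K}+n^{-1/(3K)}).
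\]
\end{proposition}
\begin{IEEEproof}
We begin with the converse argument of Verd\'u and H\'an \cite{verduhan}. The decoding regions of the given code have average size $q^{n(1-R)}$, and each error with $\iota>s$ has probability less than $\exp(-s)$. Hence $1-\gamma\le\Pr(\iota\le s)+q^{n(1-R)}\exp(-s)$. It follows that
\[
\Pr\big(\iota>n(1-R)\ln q+\alpha n\big)\le\gamma+\exp(-\alpha n).
\]
Let $\Delta=\Pr(b\sum_k\varphi_{kb}>T\mid\sigma)$. By Proposition~\ref{prop:approx} and Markov's inequality, $\Ex\Delta\le\gamma+O(\ln n/\sqrt n)$.

Fix $\sigma$. If $\Delta=1$, take every $\beta_k=0$. Otherwise, let $\beta_k$ be the largest multiple of $\alpha$ such that
\[
\Pr(\varphi_{kb}\ge\beta_k\mid\sigma)>\Delta^{1/K}.
\]
Then $0\le\beta_k\le\ln q$. By Lemma~\ref{lem:monotone}, the events $\{\varphi_{kb}\ge\beta_k\}$ are increasing. Their intersection therefore has probability greater than $\Delta^{(K-2)/K}\ge\Delta$. So it contains an outcome with $b\sum_k\varphi_{kb}\le T$, and consequently $b\sum_k\beta_k\le T$.

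In both cases $\Pr(\varphi_{kb}>\beta_k+\alpha\mid\sigma)\le\Delta^{1/K}$. The probability in the statement is thus at most $K\,\Ex[\Delta^{1/K}]\le K(\Ex\Delta)^{1/K}$.
\end{IEEEproof}

\section{Computing the approximations}\label{sec:compute}

We use the theorem that a submodular function given by an oracle can be minimized in strongly polynomial time, over all subsets of a finite set or over the ideals of a given poset \cite{schrijver}. In particular, a supermodular function on a product of finite chains can be maximized in time polynomial in the sum of their lengths.

\subsection{An approximate subgradient}

For any real supermodular function $f$ on $\{0,1\}^n$, define the convex function
\[
\Phi(z)=\ln\sum_x\exp\big(f(x)+z\cdot x\big),\qquad z\in\mathbb R^n .
\]

\begin{proposition}\label{prop:free}
Fix $\delta,\theta\in(0,1]$. For large $n$, a randomized algorithm with an oracle for $f$ finds in time $n^{O_\delta(1)}$ a vector $v\in[0,1]^n$ which, with probability at least $1-1/n$, satisfies
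\[
\Phi(z)\ge\Phi(0)+z\cdot v-\delta n\qquad\text{for all }z\in\{-\theta,\theta\}^n .
\]
\end{proposition}
\begin{IEEEproof}
Let $M\ge3$ be an integer, to be chosen in terms of $\delta$. Throughout the proof, $z\in\{-\theta,\theta\}^n\cup\{0\}$.

\emph{Step 1: bounding the increments.} With $d_H$ the Hamming distance, put
\[
\tilde f(x)=\max_y\,\big[f(y)-d_H(x,y)\ln M\big].
\]
The bracket is supermodular in the pair $(x,y)$. Thus $\tilde f$ can be evaluated in polynomial time. Taking the union and intersection of maximizers shows that $\tilde f$ is supermodular. Also $\tilde f\ge f$, and $\tilde f$ has Lipschitz constant $\ln M$. Bounding a maximum of exponentials by their sum, we get
\begin{equation}\label{eq:envelope}
\ln\sum_x\exp\big(\tilde f(x)+z\cdot x\big)\le\Phi(z)+n\ln(1+e/M)\le\Phi(z)+3n/M .
\end{equation}

\emph{Step 2: a recursion of bounded depth.} Put each coordinate independently and uniformly into one of $M$ classes $B_1,\dots,B_M$. Write $B_{<k}=B_1\cup\dots\cup B_{k-1}$, and let $\Gamma=\{0,1/M,\dots,1\}$.

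For $a\in\Gamma^{B_k}$ and $U$ uniform in $(\Gamma\setminus\{0\})^{B_k}$, let $Y(a,U)$ be the vector of indicators of the events $U_i\le a_i$. Its entries are independent and have means $a_i$. Define $F_M^z(x)=\tilde f(x)+z\cdot x$ and, for $x\in\{0,1\}^{B_{<k}}$,
\begin{equation}\label{eq:recursion}
F_{k-1}^z(x)=\max_{a\in\Gamma^{B_k}}\Big[\Ex F_k^z\big(x,Y(a,U)\big)+\sum_{i\in B_k}h(a_i)\Big].
\end{equation}
Write $V(z)=F_0^z$. For any function $F$ and any random vector $Y$ with entropy $H(Y)$, we have $\Ex F(Y)+H(Y)\le\ln\sum_y\exp F(y)$. Applying this $M$ times and using \eqref{eq:envelope} gives
\begin{equation}\label{eq:upper}
V(z)\le\Phi(z)+3n/M .
\end{equation}

\emph{Step 3: a lower bound for $V(0)$.} Order the coordinates class by class, and take independent uniform variables $\xi_i\in[0,1]$. Generate $X$, with law proportional to $\exp f$, by setting $X_i=1$ when $\xi_i\le r_i$. Here $r_i$ is the probability of $X_i=1$ given all earlier coordinates.

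For $i\in B_k$, let $s_i=\Pr(X_i=1\mid X_{B_{<k}})$, and let $a_i$ be $s_i$ rounded down to $\Gamma$. Define a second vector $X'$ by setting $X_i'=1$ when $\xi_i\le a_i$. Given the variables $\xi_i$ of the earlier classes, $X'_{B_k}$ has the law of $Y(a,U)$. Use this $a$ in \eqref{eq:recursion} at $x=X'_{B_{<k}}$, for each $k$. We obtain
\[
V(0)\ge\Ex\tilde f(X')+\sum_i\Ex h(a_i).
\]
Now $h(a_i)\ge h(s_i)-h(1/M)$, and $\sum_i\Ex h(s_i)\ge H(X)$ by subadditivity of entropy. Since $\Ex f(X)+H(X)=\Phi(0)$,
\begin{equation}\label{eq:lower}
V(0)\ge\Phi(0)-n\,h(1/M)-(\ln M)\,\Ex d_H(X,X').
\end{equation}

We have $\Pr(X_i\ne X_i')\le\Ex|r_i-s_i|+1/M$. Let $i\in B_k$ and condition on $X_{B_{<k}}$. The indicator $I$ of $r_i>s_i$ depends only on the coordinates $j\in B_k$ that precede $i$. So $\sum_jX_j-I$, with the sum over these $j$, is increasing. By Lemma~\ref{lem:fkg}(1), under this conditioning,
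\[
\Ex|r_i-s_i|=2\Cov(X_i,I)\le2\sum_j\Cov(X_i,X_j).
\]
Hence $\sum_{i\in B_k}\Ex|r_i-s_i|$ is at most the expected sum of the conditional covariances over ordered pairs of distinct elements of $B_k$.

We now average over the partition. Let $k\ge2$ and $A=B_{<k}$. Given $A$, two distinct coordinates outside $A$ both lie in $B_k$ with probability $(M-k+1)^{-2}$. Each coordinate lies in $A$ independently with probability $(k-1)/M$, so
\[
\Ex\Var\big(|X|\,\big|\,A,X_A\big)\le\Ex\Big(|X|-\frac{M}{k-1}|X_A|\Big)^2\le n\,\frac{M-k+1}{k-1}.
\]
The class $B_k$ thus contributes at most $n/((k-1)(M-k+1))$ to $\sum_i\Ex|r_i-s_i|$. These terms add up to at most $2n(1+\ln M)/M$, and $B_1$ contributes at most $n/M$. Altogether, $\Ex d_H(X,X')\le(4+2\ln M)n/M$.

By \eqref{eq:upper} and \eqref{eq:lower}, the variable $\Phi(0)+3n/M-V(0)$ is nonnegative and has mean at most $\kappa n$, where
\[
\kappa=h(1/M)+\big(3+(4+2\ln M)\ln M\big)/M .
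\]
Therefore, with probability at least $1/2$ over the partition,
\begin{equation}\label{eq:goodpartition}
V(0)\ge\Phi(0)-2\kappa n .
\end{equation}

\emph{Step 4: solving the recursion.} For each $k$, draw $N=n^4$ independent copies $U^{k,1},\dots,U^{k,N}$ of $U$. Replace each expectation in \eqref{eq:recursion} by the average over these copies, and call the resulting value $\hat V(z)$.

Each $F_k^z$ takes values in an interval of length $(\ln M+2)n$, and there are $\exp(O_M(n))$ choices of $(k,z,x,a)$. By Hoeffding's inequality, with probability at least $1-\exp(-n)$, every empirical average of $F_k^z(x,Y(a,\cdot))$ is within $1$ of its expectation. Backward induction then gives
\begin{equation}\label{eq:sample}
|\hat V(z)-V(z)|\le M\qquad\text{for all }z .
\end{equation}

A \emph{strategy} assigns a vector $a(\tau_1,\dots,\tau_{k-1})\in\Gamma^{B_k}$ to each sequence in $[N]^{k-1}$, for each $k\le M$. For $\tau\in[N]^M$, let $a^\tau\in\Gamma^n$ collect the vectors assigned to the prefixes of $\tau$. Let $Y^\tau$ equal $Y(a^\tau_{B_k},U^{k,\tau_k})$ on $B_k$. Unfolding the recursion shows that $\hat V(z)$ is the maximum over all strategies of
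\[
N^{-M}\sum_{\tau}\Big[\tilde f(Y^\tau)+z\cdot Y^\tau+\sum_ih(a_i^\tau)\Big].
\]

The strategies form a product of at most $nN^M$ chains, each with $M+1$ elements. The map from a strategy to $Y^\tau$ preserves coordinatewise maxima and minima, and each entropy term depends on a single chain. Hence the objective is supermodular. We maximize it for $z=0$ in time $n^{O(M)}$, and let $v=N^{-M}\sum_\tau Y^\tau$ at the maximizer. The same strategy shows that $\hat V(z)\ge\hat V(0)+z\cdot v$. By \eqref{eq:upper} and \eqref{eq:sample},
\[
\Phi(z)\ge\hat V(0)+z\cdot v-M-3n/M .
\]

Repeat the procedure with $n$ independent partitions, and keep the run with the largest $\hat V(0)$. Except with probability $2^{-n}+n\exp(-n)\le1/n$, all runs satisfy \eqref{eq:sample} and some run satisfies \eqref{eq:goodpartition}. The chosen run then has $\hat V(0)\ge\Phi(0)-2\kappa n-M$. It suffices to choose $M$ with $2\kappa+3/M<\delta$.
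\end{IEEEproof}

\subsection{Conditional error probabilities}

An approximate subgradient may be far from the gradient $\nabla\Phi(0)$, which is the vector of error probabilities. This can happen for the single block in Example~\ref{ex:blocks}. Revealing random coordinates removes the problem.

\begin{proposition}\label{prop:marginals}
Let $t=kb$ with $1\le k\le K-2$. From $A_t$ and $X_{A_t}$ one can compute in randomized polynomial time numbers $v_j\in[0,1]$, $j\notin A_t$, such that, with probability $1-O(1/n)$,
\[
\frac1{n-t}\sum_{j\notin A_t}|v_j-p_j^t|\le\alpha^2 .
\]
\end{proposition}
\begin{IEEEproof}
In \eqref{eq:f}, fix the coordinates in $A_t$ to be $X_{A_t}$. This leaves a supermodular function of $n-t\ge2b\ge n/K$ variables. Apply Proposition~\ref{prop:free} to it with $\theta=\alpha^2/(4K^2)$ and $\delta=K\theta^2$, and suppose that the algorithm succeeds.

The corresponding function $\Phi$ has $\nabla\Phi(0)=p^t$. Let $z_j=\theta$ if $v_j\ge p_j^t$, and $z_j=-\theta$ otherwise. By convexity,
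\[
z\cdot v-\delta n\le\Phi(z)-\Phi(0)\le z\cdot\nabla\Phi(z).
\]
Subtracting $z\cdot p^t$ and dividing by $\theta$ gives
\begin{equation}\label{eq:gradient}
\|v-p^t\|_1\le K\theta n+\|\nabla\Phi(z)-\nabla\Phi(0)\|_1 .
\end{equation}

The second derivatives of $\Phi$ are covariances, which are nonnegative by Lemma~\ref{lem:fkg}(1). So $\nabla\Phi(z)$ and $\nabla\Phi(0)$ both lie coordinatewise between $\nabla\Phi(-\theta\mathbf 1)$ and $\nabla\Phi(\theta\mathbf 1)$, where $\mathbf 1$ is the all-ones vector.

Let $\Lambda(s)=\ln\Ex[\exp(sD_t)\mid\mathcal F_t]$. This function is convex, vanishes at $0$, and differs from $\Phi(s\mathbf 1)$ by an affine function of $s$. Using convexity and $\Lambda(\theta)+\Lambda(-\theta)\ge0$, we get
\[
\|\nabla\Phi(z)-\nabla\Phi(0)\|_1\le\Lambda'(\theta)-\Lambda'(-\theta)\le\frac{\Lambda(2\theta)+\Lambda(-2\theta)}{\theta}.
\]
By Lemma~\ref{lem:pin} and Markov's inequality, both values $\Lambda(\pm2\theta)$ are at most $K\theta^2n+\ln n$, except with probability $2/n$. Then \eqref{eq:gradient} gives
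\[
\|v-p^t\|_1\le3K\theta n+(2\ln n)/\theta\le\alpha^2n/K\le\alpha^2(n-t).
\]
\end{IEEEproof}

\section{Codes and their decoding}\label{sec:codes}

\subsection{The construction}

Let $\mathcal R$ be the set of vectors $\rho=(\rho_1,\dots,\rho_{K-2})$ whose entries are multiples of $\alpha$ in $[0,\ln q+12\alpha]$. Draw the ordering $\sigma$. For $1\le k\le K-2$, the $k$-th \emph{layer} is $A_{(k+1)b}\setminus A_{kb}$. Following the order $\sigma$, cut each layer into $m=b/g$ \emph{groups} of $g$ coordinates.

\begin{definition}
For $\rho\in\mathcal R$, the code $\mathcal C_\rho$ consists of the vectors $u\in\F_q^n$ that satisfy the following linear conditions.
\begin{enumerate}
\item The vector $u$ vanishes outside the layers.
\item For each group $G$ of layer $k$ we have $H_Gu_G=0$. Here $H_G$ is an independent uniformly random matrix over $\F_q$ with $\lceil g\rho_k/\ln q\rceil$ rows and $g$ columns.
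\item On each layer, $u$ belongs to a fixed Reed--Solomon code over $\F_{q^g}$ of length $m$ and redundancy $2\lceil\alpha m\rceil$. Each group is read, $\F_q$-linearly, as one symbol.
\end{enumerate}
\end{definition}

The Reed--Solomon code exists because $m\le n\le q^g$. Counting the equations, we find that
\begin{equation}\label{eq:redundancy}
n-\dim\mathcal C_\rho\le\frac b{\ln q}\sum_k\rho_k+\frac{2n}K+2\alpha n+O(n/\ln n).
\end{equation}

The syndrome reveals $E$ outside the layers, and in particular on $A_b$. In round $k$, the decoder knows $E$ on $A_{kb}$ and recovers it on layer $k$ in three steps.

First it computes the numbers $v_j$ of Proposition~\ref{prop:marginals}. Let $\hat p_j$ be the point of $[\alpha,1-1/q]$ nearest to $v_j$, and define the costs
\[
c_j(0)=-\ln(1-\hat p_j),\qquad c_j(a)=-\ln\frac{\hat p_j}{q-1}\quad(a\ne0).
\]
They satisfy $0\le c_j(0)\le c_j(1)\le\ln(q/\alpha)$.

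Next, for each group $G$ of the layer, it finds a vector $u\in\F_q^G$ with $H_Gu=H_GE_G$ and least cost $\sum_{j\in G}c_j(u_j)$. This is NN-decoding for the weighted Hamming weight with nonnegative coefficients $c_j(1)-c_j(0)$. An exhaustive search examines $q^g\le qn$ vectors.

Finally, it uses the Reed--Solomon syndrome to correct up to $\alpha m$ wrong groups. Every step takes polynomial time.

\subsection{The error probability}

\begin{proposition}\label{prop:decode}
There is $c_1>0$, depending only on $q$ and $\varepsilon$, such that for every $\rho\in\mathcal R$,
\[
\Pr\big(\text{the decoder fails, and }\varphi_{kb}\le\rho_k-11\alpha\text{ for all }k\big)=O(n^{-c_1}).
\]
The probability is over the code, the error and the coins of the decoder.
\end{proposition}
\begin{IEEEproof}
By considering the first round that fails, we may analyze each round as if it received the true value of $E_{A_t}$, where $t=kb$. Let $\mathcal H$ consist of $\mathcal F_t$ and the coins of this round. Then $\mathcal H$ determines the costs $c_j$. Put
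\[
\bar c=\frac1{n-t}\sum_{j\notin A_t}c_j(E_j).
\]

The difference $\Ex[c_j(E_j)\mid\mathcal H]-\eta(p_j^t)$ is the binary relative entropy of $p_j^t$ with respect to $\hat p_j$. By Lemma~\ref{lem:monotone}, $|p_j^t-\hat p_j|\le|p_j^t-v_j|+\alpha$. Also $\hat p_j(1-\hat p_j)\ge\alpha/2$. Hence this relative entropy is at most
\[
\frac{(p_j^t-\hat p_j)^2}{\hat p_j(1-\hat p_j)}\le\frac{4|p_j^t-v_j|}{\alpha}+4\alpha .
\]
By Proposition~\ref{prop:marginals}, $\Ex[\bar c\mid\mathcal H]\le\varphi_t+8\alpha$ except with probability $O(1/n)$.

Given $\mathcal H$, the variable $\bar c$ is an affine function of $X$ with coefficients of size $O(1/n)$. Lemmas~\ref{lem:fkg}(2) and~\ref{lem:pin} give $\Ex\Var(\bar c\mid\mathcal H)=O(1/n)$. By Chebyshev's inequality, except with probability $O(1/n)$,
\begin{equation}\label{eq:cost}
\bar c\le\varphi_t+9\alpha .
\end{equation}

Call a group $G$ of layer $k$ \emph{bad} if one of the following occurs:
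\begin{enumerate}
\item the cost of $E_G$ exceeds $g(\bar c+\alpha)$;
\item some $u\ne E_G$ of cost at most $g(\rho_k-\alpha)$ satisfies $H_Gu=H_GE_G$.
\end{enumerate}
Given $\mathcal H$ and $E$, the group is a uniformly random $g$-subset of $[n]\setminus A_t$. By Hoeffding's inequality, the first event has probability at most $\exp(-2\alpha^2g/\ln^2(q/\alpha))$.

For the second event, note that $\sum_a\exp(-c_j(a))=1$. So at most $\exp(g(\rho_k-\alpha))$ vectors have cost at most $g(\rho_k-\alpha)$. The matrix $H_G$ is independent of $\sigma$, $E$ and the costs. Each such $u\ne E_G$ therefore has the syndrome of $E_G$ with probability at most $\exp(-g\rho_k)$. The second event has probability at most $\exp(-\alpha g)$.

Since $g\ge\log_qn$, a group is bad with probability $O(n^{-c_1})$ for some $0<c_1\le1$. By Markov's inequality, at most $\alpha m$ groups are bad, except with probability $O(n^{-c_1})$.

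If \eqref{eq:cost} holds and $\varphi_t\le\rho_k-11\alpha$, then in every group that is not bad $E_G$ has cost at most $g(\rho_k-\alpha)$ and is the unique minimizer. The Reed--Solomon step corrects the remaining groups. A union bound over the rounds ends the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Take the numbers $\beta_k$ of Proposition~\ref{prop:profile}, and put $\rho_k=\beta_k+12\alpha$. Then $\rho\in\mathcal R$. By \eqref{eq:redundancy} and $b\sum_k\beta_k\le T$,
\[
n-\dim\mathcal C_\rho\le n(1-R)+\frac{3n}K+\Big(2+\frac{14}{\ln q}\Big)\alpha n+o(n)\le n(1-R+\varepsilon).
\]
The last inequality uses $3/K\le\varepsilon/3$, $\;2+14/\ln q\le23$ and $23\alpha\le\varepsilon/3$.

If the decoder of this code fails, then either $\varphi_{kb}>\beta_k+\alpha$ for some $k$, or the event of Proposition~\ref{prop:decode} occurs for some member of $\mathcal R$. The average error probability is therefore
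\[
O(\gamma^{1/K}+n^{-1/(3K)})+|\mathcal R|\cdot O(n^{-c_1}).
\]
We may take $c=\min\{c_1,1/(3K)\}$.
\end{IEEEproof}

\section{Conditional sums}\label{sec:sums}

Let $C$ be a condition on vectors that remains true when the support grows. The conditional sum $\wt_1\oplus_C\wt_2$ of \cite{MF} equals $\wt_1+\wt_2$ where $C$ holds, and equals $\wt_1$ elsewhere.

Let $w$ be the weight on $\F_2^n$ that is $1$ on every nonzero vector. It is the poset-block weight with a single block, and it is submodular. Let $\mathcal D$ be a nonempty family of subsets of $[n]$ that is closed under taking subsets, and let $C$ be the condition $u\notin\mathcal D$. Then
\[
\wt_{\mathcal D}=w\oplus_Cw
\]
is $1$ on $\mathcal D\setminus\{0\}$ and $2$ outside $\mathcal D$. It is an $S$-weight and satisfies the triangle inequality.

We choose $\mathcal D$ at random. To handle circuits that depend on $\mathcal D$, we withhold a small random part of the oracle. This device is familiar from non-uniform lower bounds such as \cite{DTT}.

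\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Let $J=2^{n/100}$, and choose $S_1,\dots,S_J$ independently and uniformly among the subsets of $[n]$ of size $n/2$. Call a set \emph{large} if it has more than $n/10$ elements, and \emph{small} otherwise. There are at most $2^{0.47n}$ small sets. A given large set lies in $S_j$ with probability at most $2^{-n/10}$. Let $\mathcal D$ consist of all small sets and all subsets of the $S_j$, and take $\wt=\wt_{\mathcal D}$.

\emph{The channel.} Consider the pairs $(j,x)$ with $x\subseteq S_j$ such that $x$ is small or lies in another $S_{j'}$. Their expected number is at most
\[
J\big(2^{0.47n}+2^{n/2}J2^{-n/10}\big)=o(J2^{n/2}).
\]
So, with probability $1-o(1)$,
\begin{equation}\label{eq:size}
\tfrac12J2^{n/2}+1\le|\mathcal D|\le2J2^{n/2}.
\end{equation}
In that case $W\ge J/2$. The error is then zero or outside $\mathcal D$ with probability at most $(1+2^n\lambda^2)/W\le4/J$. Each nonzero member of $\mathcal D$ has probability at most $2/(J2^{n/2})$.

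\emph{NN-decoding.} Assume \eqref{eq:size}, and take a random parity-check matrix with $0.52n$ rows. A given nonzero member of $\mathcal D$ shares its syndrome with another member with probability at most $|\mathcal D|2^{-0.52n}=o(1)$. If it does not, it is the unique vector of least weight in its coset. This proves item 1.

\emph{Circuits.} A linear code of rate at least $0.42$ has syndromes of at most $0.58n$ bits. Put $s=2^{n/1000}$. There are at most $\exp(2^{n/500})$ oracle circuits with at most $s$ wires and at most $0.58n$ inputs. We regard the output of a circuit as its last query, so that each run makes at most $2s$ queries.

Let $I$ be a uniformly random subset of $[J]$ of size $\ell=\lceil2^{n/200}\rceil$. Define $\mathcal D^I$ like $\mathcal D$, but using only the sets $S_j$ with $j\notin I$. Fix a circuit. For $j\in I$, let $N_j^I$ be the number of inputs on which the circuit, run with the oracle $\wt_{\mathcal D^I}$, queries a large subset of $S_j$. Put
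\[
Z^I=\frac1\ell\sum_{j\in I}\min\{1,\,2^{-n/2}N_j^I\}.
\]
Given $I$ and the sets $S_j$ with $j\notin I$, all the queries are fixed. The $\ell$ terms are then independent, and each has mean at most
\[
2^{-n/2}\cdot2^{0.58n}\cdot2s\cdot2^{-n/10}\le1/(2n).
\]
By Hoeffding's inequality, the probability that some circuit has $Z^I>1/n$ is at most $\exp(2^{n/500}-\ell/(2n^2))=o(1/n)$.

By Markov's inequality we can therefore fix $S_1,\dots,S_J$ satisfying \eqref{eq:size} and such that, for all but a fraction $1/n$ of the sets $I$, every circuit has $Z^I\le1/n$. In particular,
\begin{equation}\label{eq:Z}
\Ex_IZ^I\le2/n\qquad\text{for every circuit.}
\end{equation}

Now run any of the circuits with the true oracle. Let $\mathcal O_j$ be the set of large subsets of $S_j$ that occur as outputs. For each $x\in\mathcal O_j$, choose an input that produces $x$. Follow this run up to its first query that is a large subset of $S_j$. Each earlier query that is a large member of $\mathcal D$ lies in some $S_{j'}$ with $j'\ne j$. Select one such index $j'$ for each of these queries.

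Given $j\in I$, the probability that $I$ contains a selected index is at most $2s\ell/J\le1/2$. If it contains none, all the earlier answers are the same for $\mathcal D^I$ as for $\mathcal D$, and the chosen input is counted in $N_j^I$. Distinct outputs come from distinct inputs, and $|\mathcal O_j|\le2^{n/2}$. Hence
\[
\Ex_IZ^I\ge\frac1{2J2^{n/2}}\sum_{j=1}^J|\mathcal O_j| .
\]

An error that is decoded correctly must occur as an output. By \eqref{eq:Z}, the probability of correct decoding is at most
\[
\frac4J+\frac2{J2^{n/2}}\Big(2^{0.47n}+\sum_{j=1}^J|\mathcal O_j|\Big)=O(1/n).
\]
This proves item 2.
\end{IEEEproof}

\end{document}
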